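# How Much Fire Can Fire Put Out? Memory Bias and the Exponent 4/3 in Hard-Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

To recover a $k^*$-sparse vector at condition number $\kappa$, gradient hard-thresholding must keep about $\kappa^2k^*$ coordinates. It has been suggested that a biased gradient oracle can offset the bias of the thresholding step. We ask whether such an oracle can lower this sparsity cost. Recursive bias cannot. On least squares, memory bias can: mini-batch B-SAGA with the ordinary hard-thresholding operator needs only $O(\kappa^{4/3}k^*)$ coordinates and $O(\kappa^{2/3}\log(\kappa/\epsilon))$ iterations. For its noise-free form we determine the cost, up to logarithms, at every memory length from $1$ to $\kappa$. The best length is $\kappa^{1/3}$, and no length improves the exponent $4/3$. Shorter memories stall at fixed points, and longer ones have periodic orbits. For non-quadratic objectives the gain disappears.

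## 1 Introduction

Sparse learning often takes the form

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t. }\|x\|_0\le k .$$

A standard method is

$$x^{t+1}=\mathcal H_k(x^t-\eta g^t),\tag{1}$$

where $g^t$ is a gradient oracle and $\mathcal H_k$ keeps the $k$ entries of largest magnitude. With exact gradients, competing with a $k^*$-sparse target requires $k$ of order $\kappa^2k^*$. This is sufficient (Jain et al., 2014) and necessary (Liu & Barber, 2020; Axiotis & Sviridenko, 2022). The last two papers reach $O(\kappa k^*)$ by leaving (1): one changes the operator, and the other adds an adaptive regularizer to the objective.

Changing only the oracle has not been known to help. The analysis of variance reduction keeps the factor $\kappa^2$ (Li et al., 2016). Exponential averaging of gradients has been analyzed under restricted isometry conditions that bound $\kappa$ by a constant (Jin & Xie, 2025; Mukhopadhyay & Mukherjee, 2026). Better dependence on $\kappa$ has been reported for extrapolation of the iterates (Zhou et al., 2018; see also Khanna & Kyrillidis, 2018). However, extrapolation vanishes at a fixed point, so with a step of order $1/L$ it stalls on the example of Lemma 2 below.

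*Fight Fire with Fire* (Anonymous) treats thresholding as a gradient bias and sets it against the two kinds of oracle bias of Driggs et al. (2022). It argues that in first-order methods recursive bias cancels part of it, while memory bias does not. Its measure is speed. Yet the distinctive cost of thresholding is the number of extra coordinates, which suggests a different question.

> Can the bias of an oracle reduce the number of coordinates that (1) must keep? If so, which bias, and by how much?

By this measure the two biases change places. Our contributions are:

1. Unbiased and recursive-biased oracles need $k\gtrsim\kappa^2k^*$ at every constant step size.
2. On least squares, a memory-biased oracle needs only $k\asymp\kappa^{4/3}k^*$. To our knowledge, this is the first exponent below $2$ for (1) with an oracle that only averages past gradients. It takes $\tilde O(\kappa^{2/3})$ iterations, against $\tilde O(\kappa)$ for the two $O(\kappa k^*)$ methods above.
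3. The trade-off between memory and sparsity that we obtain is sharp up to logarithms, and it requires a quadratic objective.

## 2 Two Kinds of Bias

We write $\|\xi\|_{(2k)}=\|\mathcal H_{2k}(\xi)\|$ and $\|v\|_A^2=v^\top Av$. The symbols $\lesssim,\asymp,O(\cdot),c,C$ involve only absolute constants. Throughout, $x^*$ is $k^*$-sparse, $x^0$ is $k$-sparse, and $1\le k^*\le k$.

### 2.1 Biased oracles

An oracle is *recursive-biased* if the conditional mean of $g^t-\nabla f(x^t)$ is zero at restarts, including $t=0$, and equals $g^{t-1}-\nabla f(x^{t-1})$ otherwise. SARAH is an example.

A *memory-biased* oracle, such as B-SAGA, has conditional mean

$$\frac1\theta\nabla f(x^t)+\Big(1-\frac1\theta\Big)\frac1n\sum_i\nabla f_i(\varphi_i^t),$$

where the $\varphi_i^t$ are earlier iterates. Suppose a fraction $\delta\in(0,1]$ of this table is refreshed at each step. We set

$$\beta=1-\delta,\qquad 1/\theta=1-\beta^2,\qquad \eta=1/(\delta L),$$

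with $L$ as in Assumption 1 below. Without sampling noise, (1) becomes

$$m^t=\beta m^{t-1}+\delta\nabla f(x^t),\qquad g^t=\beta m^t+\delta\nabla f(x^t),\qquad x^{t+1}=\mathcal H_k\Big(x^t-\frac{g^t}{\delta L}\Big).\tag{2}$$

This is also the gradient-buffer form of Nesterov momentum, with learning rate $1/L$ and an unthresholded buffer. We call $1/\delta$ the memory length.

### 2.2 Hard-thresholding operator

**Lemma 1** (Liu & Barber, 2020, Lemma 1). *If $x=\mathcal H_k(z)$, then $\langle z-x,x^*-x\rangle\le\gamma_k\|x-x^*\|^2$, where $\gamma_k=\frac12\sqrt{k^*/k}$.*

**Assumption 1.** *The function $f$ is a convex quadratic with Hessian $A$, and $\mu\|v\|^2\le\|v\|_A^2\le L\|v\|^2$ for all $s$-sparse $v$. We put $\kappa=L/\mu$.*

This covers least squares and ridge regression, and $A$ may be singular.

## 3 How the Biases Interact with Hard-Thresholding

### 3.1 Recursive bias

The following obstruction is a version of the fixed-point examples of Liu & Barber (2020).

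**Lemma 2.** *Let $\kappa\ge6$ and $k<k^*/(3\eta\mu)^2$. There is a quadratic with Hessian spectrum in $[\mu,L]$ and minimizer $x^*$, and a point $x\ne x^*$, such that $x=\mathcal H_k(x-\eta\nabla f(x))$.*

**Proposition 1.** *Consider an unbiased or recursive-biased oracle that returns the exact gradient as long as the iterates have not moved. If $k<\kappa^2k^*/36$, then for every $\eta>0$, iteration (1) fails to converge in mean to $x^*$ on some quadratic with spectrum in $[\mu,L]$ and minimizer $x^*$.*

**Remark 1.** This covers SARAH, SVRG and SAGA. Escaping the fixed point requires $\eta\gg1/L$, and these oracles are unstable at such steps.

### 3.2 Memory bias

Define

$$\Lambda=\min\big\{\kappa^2,\ \max\{\delta^2\kappa^2,\ \kappa/\delta\}\big\},\qquad \sigma=\frac1{100\sqrt\Lambda},\qquad\rho=1-\frac\sigma8 .$$

The upper bounds assume

$$1/\kappa\le\delta\le1,\qquad k\ge 400^2\Lambda k^*,\qquad s\ge(\lceil1/\delta\rceil+1)k.\tag{3}$$

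**Lemma 3.** *Suppose Assumption 1 and (3) hold with $L=1$. Put $e^t=x^t-x^*$ and $w^t=\sum_{j=0}^t\beta^{t-j}e^j$. If*

$$x^{t+1}=\mathcal H_k(x^t-Ae^t-\beta Aw^t-\xi^t)$$

*for arbitrary vectors $\xi^t$, then for every $N$,*

$$\frac15\|e^N\|^2+\frac\sigma{16}\sum_{t<N}\rho^{N-t}\|e^t\|^2\le2\rho^N\|e^0\|^2+\frac8\sigma\sum_{t<N}\rho^{N-t}\|\xi^t\|_{(2k)}^2 .$$

**Remark 2.** The cancellation can be read in frequency terms, as in Lessard et al. (2016). By Lemma 1, thresholding adds at most a fraction $2\gamma_k$ of the squared error per step. An error oscillating at frequency $\omega$ in the flattest direction loses a fraction of order $\omega^2+\kappa^{-1}\delta/(\delta^2+\omega^2)$. The minimum of this over $\omega$ is of order $\Lambda^{-1/2}$.

### 3.3 Non-quadratic objectives

**Proposition 2.** *There is an absolute $\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and every $k$, there is an $f$ with $\frac L2I\preceq\nabla^2f\preceq LI$ and minimizer $0$ on which (2) has a nonconstant periodic orbit.*

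For $\delta>\delta_0$, Lemma 2 forces $k\gtrsim\kappa^2k^*$. So (2) gains only a constant factor over the class of all smooth strongly convex objectives.

## 4 Memory-Biased Hard-Thresholding Algorithm

### 4.1 Convergence

**Theorem 1.** *Under Assumption 1 and (3), iteration (2) with any initial memory $m^{-1}$ satisfies*

$$\|x^N-x^*\|^2\lesssim\rho^N\Big(\|x^0-x^*\|^2+\frac{\sqrt\Lambda}{\delta^3L^2}\|m^{-1}-\nabla f(x^*)\|_{(2k)}^2\Big)+\frac{\Lambda}{\delta^2L^2}\|\nabla f(x^*)\|_{(2k)}^2 .$$

The choice $\delta=\kappa^{-1/3}$ gives $\Lambda=\kappa^{4/3}$, and the last coefficient becomes $1/\mu^2$. The result survives sampling.

**Algorithm 1** (mini-batch BSAGA-HT). Set $\varphi_i=x^0$ for all $i$, and take $\theta,\eta$ as in Section 2.1. For $t=0,1,\dots$:

1. Put each index in $I_t$ independently with probability $\delta$.
2. Set $g^t=\frac1{\theta\delta n}\sum_{i\in I_t}(\nabla f_i(x^t)-\nabla f_i(\varphi_i))+\frac1n\sum_i\nabla f_i(\varphi_i)$.
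3. Set $x^{t+1}=\mathcal H_k(x^t-\eta g^t)$, and $\varphi_i=x^t$ for $i\in I_t$.

**Theorem 2.** *Suppose Assumption 1 and (3) hold with $\delta=\kappa^{-1/3}$. Let the $f_i$ be quadratics whose Hessians satisfy $\frac1n\sum_i\|A_iv\|^2\le\bar L^2\|v\|^2$ for all $2k$-sparse $v$. If $n\ge C(\bar L/\mu)^2$, then Algorithm 1 satisfies*

$$\mathbb E\|x^N-x^*\|^2\lesssim\kappa^{5/3}\Big(1-\frac{\kappa^{-2/3}}{800}\Big)^N\|x^0-x^*\|^2+\frac{\|\nabla f(x^*)\|_{(2k)}^2}{\mu^2}.$$

**Remark 3.** Here $k\asymp\kappa^{4/3}k^*$, and Assumption 1 is needed at level $s\asymp\kappa^{5/3}k^*$. Both are of smaller order than $\kappa^2k^*$. The last term vanishes when $x^*$ minimizes $f$. The expected number of component gradients is $O(n\kappa^{1/3}\log(\kappa/\epsilon))$.

### 4.2 The exponent is exact

**Theorem 3.** *Let $\kappa$ exceed an absolute constant, let $\delta\in(0,1]$, and let $k$ be sufficiently large in terms of $\kappa$ and $\delta$. Suppose*

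$$k\le\Lambda k^*/\log^{22}\kappa .$$

*Then there is a quadratic with spectrum in $[\mu,L]$ and a $k^*$-sparse minimizer $x^*$ on which (2) has a periodic, possibly constant, orbit that does not converge to $x^*$. No ties occur in $\mathcal H_k$.*

Up to logarithms, the ratio $k/k^*$ needed for convergence from every initial state is therefore:

| Memory length $1/\delta$ | $1$ | $\kappa^{1/3}$ | $\kappa^{1/2}$ | $\kappa$ |
|---|---|---|---|---|
| $k/k^*$ | $\kappa^2$ | $\kappa^{4/3}$ | $\kappa^{3/2}$ | $\kappa^2$ |

**Remark 4.** The usual accelerated tuning $\delta=\kappa^{-1/2}$ is not the sparsest. Fixed points alone would predict a cost of $\kappa$ there, but cycles raise it to $\kappa^{3/2}$. Our construction uses Gram matrices, as in performance estimation (Drori & Teboulle, 2014). For cycles as obstructions to unconstrained momentum, see Goujaud et al. (2025).

## 5 Conclusion

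On least squares, memory bias lowers the sparsity exponent of hard-thresholding from $2$ to $4/3$, while recursive bias leaves it at $2$. The guarantee bounds the distance to $x^*$ and does not assert $f(x^N)\le f(x^*)+\epsilon$. The lower bound concerns family (2), with the memory initialized on the orbit. Whether other learning rates or non-exponential memories can go below $4/3$ remains open.

## References

- Anonymous. Fight fire with fire: Multi-biased interactions in hard-thresholding. Manuscript under review.
- K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization. arXiv:2204.08274, 2022.
- D. Driggs, J. Liang, C.-B. Schönlieb. On biased stochastic gradient estimation. *JMLR*, 2022.
- Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization. *Math. Program.*, 2014.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.
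- P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
- W. Jin, L.-J. Xie. Momentum-based iterative hard thresholding algorithm for sparse signal recovery. *IEEE Signal Process. Lett.*, 2025.
- R. Khanna, A. Kyrillidis. IHT dies hard. *AISTATS*, 2018.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- X. Li, R. Arora, H. Liu, J. Haupt, T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.
- H. Liu, R. F. Barber. Between hard and soft thresholding. *Inf. Inference*, 2020; arXiv:1804.08841.
- S. Mukhopadhyay, D. Mukherjee. Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding. arXiv:2606.09382, 2026.
- P. Zhou, X. Yuan, J. Feng. Efficient stochastic gradient hard thresholding. *NeurIPS*, 2018.

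## A Proofs for Section 3

In all appendices we rescale so that $L=1$ and $\mu=1/\kappa$.

### A.1 Proof of Lemma 2 and Proposition 1

Let $x^*$ and $x$ be unit vectors, positive and constant on disjoint supports of sizes $k^*$ and $k$. Let $A=\mu\begin{pmatrix}5&2\\2&2\end{pmatrix}$ in the basis $(x^*,x)$, and $A=\mu I$ on the orthogonal complement. The eigenvalues are $\mu$ and $6\mu$. For $f=\frac12\|\cdot-x^*\|_A^2$ we have $x-\eta\nabla f(x)=x+3\eta\mu x^*$. Thresholding returns $x$ because $3\eta\mu/\sqrt{k^*}<1/\sqrt k$.

For Proposition 1 take all $f_i=f$. If $\eta\le2$, Lemma 2 applies, and the iterates started at $x$ never move. If $\eta>2$, take $d=k$ and $f=\frac12\|x\|^2$. By induction $\mathbb Eg^t=\mathbb E\nabla f(x^t)$, so $\mathbb Ex^t=(1-\eta)^tx^0$ diverges for $x^0\ne0$. ∎

### A.2 Proof of Lemma 3

Write $e,w,\xi$ for time $t$, write $e^+,w^+$ for time $t+1$, and let $\Delta=e^+-e$. Since $\beta w=w^+-e^+$, the part removed by $\mathcal H_k$ is

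$$r^{t+1}=-(I-A)\Delta-Aw^+-\xi.\tag{4}$$

Lemma 1 and (3) give $-2\langle r^{t+1},e^+\rangle\le\frac\sigma4\|e^+\|^2$. Let $V=\|e\|^2-\frac12\|e\|_A^2+\|w\|_A^2$. Expanding the squares gives

$$\begin{aligned}2\langle(I-A)\Delta+Aw^+,e^+\rangle&=V^+-V+\|\Delta\|^2-\|\Delta\|_A^2+\tfrac12(\|e\|_A^2+\|e^+\|_A^2)+(1-\beta^2)\|w\|_A^2\\&\ge V^+-V+\tfrac14\|\Delta\|^2+\delta\|w\|_A^2 .\end{aligned}$$

The inequality uses $\|e\|_A^2+\|e^+\|_A^2\ge\frac12\|\Delta\|_A^2$ and $\|\Delta\|_A\le\|\Delta\|$. We also have

$$\langle e^+,w^+\rangle-\langle e,w\rangle=\|e^+\|^2+\langle\Delta,w\rangle-\delta\langle e^+,w\rangle .$$

Hence $E=V-\sigma\langle e,w\rangle$ satisfies, by Young's inequality,

$$\begin{aligned}E^+-E&\le-\tfrac14\|\Delta\|^2-\delta\|w\|_A^2-\tfrac{3\sigma}4\|e^+\|^2-\sigma\langle\Delta,w\rangle+\sigma\delta\langle e^+,w\rangle-2\langle\xi,e^+\rangle\\&\le-\tfrac18\|\Delta\|^2-\delta\|w\|_A^2-\tfrac\sigma2\|e^+\|^2+2(\sigma^2+\sigma\delta^2)\|w\|^2+\tfrac8\sigma\|\xi\|_{(2k)}^2 .\end{aligned}$$

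Next, $\frac18\|\Delta\|^2+\frac\sigma2\|e^+\|^2\ge\frac\sigma4\|e\|^2$, and

$$\tfrac14\|e\|^2+\|w\|_A^2-\sigma^2\|w\|^2\le E\le\tfrac32\|e\|^2+\|w\|_A^2+\tfrac{\sigma^2}2\|w\|^2 .$$

By definition, $\sigma\le\delta/100$, $\sigma^2\le\delta\mu/10^4$ and $\sigma\delta^2\le\delta\mu/100$. With $D_t=\frac\delta2\|w^t\|_A^2-\frac{\delta\mu}{32}\|w^t\|^2$, we obtain

$$E_{t+1}-\rho E_t\le-\tfrac\sigma{16}\|e^t\|^2-D_t+\tfrac8\sigma\|\xi^t\|_{(2k)}^2,\qquad \rho E_N\ge\tfrac15\|e^N\|^2+D_N .$$

Multiply the first inequality by $\rho^{N-t}$ and sum over $t<N$. Since $E_0\le2\|e^0\|^2$, it remains to show that $\sum_{t\le N}\rho^{N-t}D_t\ge0$. This needs an argument because $w^t$ is not sparse.

Let $W=\lceil1/\delta\rceil$ and $u^t=w^t-\beta^Ww^{t-W}$, with $w^t=0$ for $t<0$. Then $u^t$ combines $x^*$ and at most $W$ iterates, so it is $s$-sparse. Write $[w]^2=\sum_{t\le N}\rho^{N-t}\|w^t\|^2$, and define the seminorm $[w]_A$ likewise. A delay by $W$ multiplies either by at most $\rho^{-W/2}$, and $\beta^W\rho^{-W/2}\le\frac12$. The triangle inequality gives

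$$\tfrac12\sqrt\mu\,[w]\le\sqrt\mu\,[u]\le[u]_A\le\tfrac32[w]_A .$$

Thus $\mu[w]^2\le9[w]_A^2$, which suffices. ∎

### A.3 Proof of Proposition 2

It is enough to treat $k=1$ and take a separable sum of $k$ copies. Let $N=\lceil1/\delta\rceil$, and define $N$-periodic sequences by

$$y(t)=c\Big(1+\frac{3(t-1)}{N-1}\Big)\quad(1\le t\le N),\qquad v(t)=y(t)+\beta\big(y(t)-y(t-1)\big).$$

Choose $c=\frac14-O(\delta)$ so that $v(0)=1$. Then $0<v(t)<1$ for $2\le t<N$, and $-1<v(1)<0$.

Let $b_t$, $t\in\mathbb Z_N$, be the standard basis. Set $x^t=b_t$ and $m^t_j=-\delta\,y(t+1-j)$. The memory recursion holds if

$$\nabla_jf(b_t)=\beta y(t-j)-y(t+1-j).$$

In that case coordinate $j$ of $x^t-g^t/\delta$ is $\mathbf 1_{j=t}+v(t+1-j)$, and $\mathcal H_1$ returns $b_{t+1}$.

The required gradient is $\frac34b_t+p_t$, where every entry of $p_t$ is $O(\delta)$. So $\|p_t\|=O(\sqrt\delta)$. Fix a smooth $\chi$ that equals $1$ near $0$ and vanishes beyond $\frac14$, and put

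$$f(x)=\tfrac38\|x\|^2+\sum_t\chi(\|x-b_t\|^2)\langle p_t,x-b_t\rangle .$$

The perturbations have disjoint supports that avoid $0$, and their Hessians have norm $O(\sqrt\delta)$. ∎

## B Proofs of Convergence

**Theorem 1.** Unrolling (2) with $\nabla f(x^t)=Ae^t+\nabla f(x^*)$ gives the recursion of Lemma 3 with

$$\delta\xi^t=\nabla f(x^*)+\beta^{t+2}\big(m^{-1}-\nabla f(x^*)\big).$$

Now use $\sum_j\rho^j\le8/\sigma$ and $\sum_j(\beta/\rho)^j\le2/\delta$. ∎

**Theorem 2.** Let $\alpha^t$ be the mean of the stored gradients after step $t$. Then

$$\alpha^t=\beta\alpha^{t-1}+\delta\nabla f(x^t)+\varepsilon^t,\qquad g^t=(1+\beta)\alpha^t-\beta\alpha^{t-1},$$

where the $\varepsilon^t$ are martingale differences. Put $a_t=\mathbb E\|e^t\|^2$ and $b_t=\frac1n\sum_i\mathbb E\|A_i(\varphi_i^t-x^*)\|^2$, where $\varphi^t$ is the table before step $t$. Independent sampling gives

$$\mathbb E\|\varepsilon^t\|^2\le\frac{2\delta}n(\bar L^2a_t+b_t),\qquad b_{t+1}\le\beta b_t+\delta\bar L^2a_t,\qquad b_0\le\bar L^2a_0 .$$

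Lemma 3 applies pathwise. Its perturbation is that of Theorem 1, with $m^{-1}=\nabla f(x^0)$, plus $((1+\beta)\pi^t-\beta\pi^{t-1})/\delta$. Here $\pi^t=\sum_{j\le t}\beta^{t-j}\varepsilon^j$, so $\mathbb E\|\pi^t\|^2=\sum_{j\le t}\beta^{2(t-j)}\mathbb E\|\varepsilon^j\|^2$.

Convolving a nonnegative sequence with $(\beta^j)_{j\ge0}$ multiplies its $\rho$-weighted sum by at most $2/\delta$. The new term therefore adds at most

$$\frac{C'\bar L^2}{\sigma\delta^2n}\Big(\sum_{t<N}\rho^{N-t}a_t+\frac{\rho^Na_0}\delta\Big)$$

to the expected right side of Lemma 3. Since $\sigma\delta=\mu/100$, the hypothesis on $n$ makes the prefactor at most $\sigma/16$, and the left side absorbs the sum. Finally, $\|Ae^0\|_{(2k)}\le\|e^0\|$ by Cauchy–Schwarz for $A$, and $\sqrt\Lambda/\delta^3=\kappa^{5/3}$. ∎

## C Proof of Theorem 3

If $\delta>\kappa^{-1/3}/\log^2\kappa$, then $\Lambda\le\delta^2\kappa^2\log^6\kappa$. Lemma 2, with $m^{-1}=\nabla f(x)$, then gives a constant orbit.

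Otherwise, let $T=2^\ell$ be the largest power of two with $T^4\le\Lambda$. Then $\ell\asymp\log\kappa$ and

$$\mu T^2\le1,\qquad\mu\delta T^4\le1,\qquad\delta T\le1/\ell .\tag{5}$$

It suffices to build one orbit with $k/k^*\gtrsim T^4/\ell^{21}$. Direct sums of copies, padded with constant coordinates on which $x^*$ is large, then give every large $k$ with at least half this ratio.

We describe the orbit twice: in an eigenbasis of $A$, where the recursion is linear, and in the coordinate basis, where thresholding is simple. We then match the two Gram matrices.

### C.1 Modes and atoms

A *signal* is a real function of time $t\in\mathbb Z_N$. Here $N=2P$, and $P\asymp T\ell^2$ is fixed in Step 5. Put $(Se)(t)=e(t-1)$, $K=I-S$ and $B=I-\beta S=\delta I+\beta K$.

For $\lambda\in\{\mu,1\}$, the *$\lambda$-mode generated by $w$* is the pair

$$(e,r)=\big(Bw,\ -(1-\lambda)KBw-\lambda w\big).$$

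This is (4), with $\xi=0$, along an eigenvector of $A$. Its *loss* is

$$-\langle e,r\rangle=\tfrac{1-\lambda}2\|Ke\|^2+\lambda\delta\|w\|^2+\tfrac{\lambda\beta}2\|Kw\|^2\ge0.\tag{6}$$

An *atom* is a pair $(e,r)$ with a scalar target $x^*$ such that $x=x^*+e$ and $r$ have disjoint supports. It is *on* when $x(t)\ne0$. Targets are zero unless stated otherwise. For a family of pairs with weights $a\ge0$, set

$$G_e=\sum a\,ee^\top,\qquad G_r=\sum a\,rr^\top,\qquad Z=\sum a\,er^\top .$$

**Lemma 4.** *Let $\mathcal A$ be a finite family of unit-weight atoms, $k_1^*$ of them with nonzero target. Suppose that at each $t$ exactly $k_1$ are on, and that some threshold $\vartheta_t>0$ is below all their values $|x(t)|$ and above every $|r(t)|$. Suppose a weighted family of modes $\mathcal M$ satisfies*

$$Z(\mathcal M)=Z(\mathcal A),\qquad G_e(\mathcal M)\succeq G_e(\mathcal A),\qquad G_r(\mathcal M)\succeq G_r(\mathcal A).$$

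*Then $\mathcal A$ extends to a periodic orbit of (2), without ties, on a quadratic with spectrum in $\{\mu,1\}$, where $k=k_1+N$ and $k^*=k_1^*+N$.*

*Proof.* Close the gap in $G_e$ with $N$ atoms $(e,0)$ whose targets are large enough to keep them above the threshold. Close the gap in $G_r$ with many small atoms $(0,r)$. Neither changes $Z$. Absorb the square roots of the weights into the modes, and pad both families with zeros to a common size $d$.

Stacking the pairs as columns gives two $2N\times d$ matrices with $X_{\mathcal A}X_{\mathcal A}^\top=X_{\mathcal M}X_{\mathcal M}^\top$. Hence $X_{\mathcal A}=X_{\mathcal M}O$ for an orthogonal $O$. Let $A=O^\top\mathrm{diag}(\lambda)O$ and $f=\frac12\|x-x^*\|_A^2$, with the atoms as coordinates.

Then (4) holds with $\xi=0$ and $w=B^{-1}e$. With memory $m^t=\delta Aw^t$, the argument of $\mathcal H_k$ in (2) is $x^{t+1}+r^{t+1}$, which thresholds to $x^{t+1}$. ∎

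### C.2 Estimates

We identify signals and circulant matrices with their symbols, replacing $S$ by $\zeta=e^{-i\omega}$, where $\omega\in[-\pi,\pi]$ runs over the $N$ frequencies. Put $h=|1-\zeta|^2\asymp\omega^2$, so that $|B|^2=\delta^2+\beta h$. Define

$$T_\omega=\min\{T,1/|\omega|\},\qquad\Gamma_e=|B|^2T_\omega^4,\qquad\Gamma_r=T_\omega^2,\qquad\Sigma=(1+T_\omega/\ell^2)\Gamma_e .$$

For $|\omega|\ge1/T$, both $\Gamma_e$ and $\Gamma_r$ are of order $1/h$.

Let $\|Y\|_*$ be the largest absolute row or column sum of $KYK^\top$. Call $e$ *balanced* if it is supported in a window of length $O(T)$, viewed in $\mathbb Z$, and $\sum_t\beta^{-t}e(t)=0$. Equivalently, $e=Bw$ with $w$ supported in such a window. We use three facts.

- **(a)** Translates of $(e,r)$ with weights at most $a$ have $\|Z\|_*\le a\|Ke\|_1\|Kr\|_1$.
- **(b)** If $e$ is balanced and $\|Ke\|_1\lesssim1$, then $|e(\zeta)|^2\lesssim\Gamma_e$. Indeed $|e(\zeta)|^2\lesssim1/h$, and $\|B^{-1}e\|_1\lesssim T^2$.
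- **(c)** By Cauchy–Schwarz, $ee^\top\preceq\big(\operatorname{avg}_\omega|e(\zeta)|^2/\Sigma(\omega)\big)\,\Sigma$.

A *local atom* has target zero, lives within $O(T)$ of an anchor time $b$, and satisfies $|r|\le0.8$, with $|x|\ge0.9$ whenever it is on.

**Lemma 5.** *Let $Y$ have zero diagonal and balanced columns, with $Y(u,t)=0$ for $|u-t|\ge11T$ and $\|Y\|_*\le\epsilon$. Then there are local atoms with*

$$Z=Y,\qquad G_e\preceq C\epsilon\Gamma_e,\qquad G_r\preceq C\epsilon\Gamma_r .$$

*There are $O(T)$ per anchor, each of weight $2\epsilon/T$, and their $x$-parts form a translation-invariant family.*

*Proof.* For each anchor $b$, measure time from $b$. Let $\chi(t)=(1-|t|/T)_+$, $H=12T$ and $Y'=KY$. For $-H<j\le H$ take

$$\begin{aligned}x_j^+&=\mathbf 1_{[j,2H)}-c_j^+\mathbf 1_{[2H,2H+T)},& r_j^+(t)&=\chi(t)Y'(j,t)\mathbf 1_{t<j}/(2\epsilon),\\ x_j^-&=\mathbf 1_{[-2H,j)}-c_j^-\mathbf 1_{[2H,2H+T)},& r_j^-(t)&=-\chi(t)Y'(j,t)\mathbf 1_{t\ge j}/(2\epsilon).\end{aligned}$$

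Choose $c_j^\pm$ to balance $x_j^\pm$. By (5), $1\le c_j^\pm\le C$. Summing along a row of $KYK^\top$ gives $|Y'|\le\epsilon$, so these are local atoms.

Fix $t$ and consider $\sum_{j,\pm}x_j^\pm r_j^\pm(t)$. The first indicators telescope to $\chi(t)Y(\cdot,t)/(2\epsilon)$, because $Y(t,t)=0$. What remains is a balanced multiple of $\mathbf 1_{[2H,2H+T)}$, hence zero. The translates of $\chi$ sum to $T$, so $Z=Y$.

Fact (b) bounds $G_e$. For each anchor and sign, the matrix $(j,t)\mapsto Kr_j^\pm(t)$ has absolute row and column sums $O(1)$. Schur's test, summed over anchors, gives $KG_rK^\top\preceq C\epsilon I$. Boundedness and the support lengths give $G_r\preceq C\epsilon T^2I$. Splitting a test vector at $|\omega|=1/T$ gives the claim. ∎

### C.3 Construction

**Step 1: atoms that leave slack.** Let $R=\frac32\sum_{j=1}^T(\zeta/2)^j$. For integers $T<p\le2T$ and $4T<q\le5T$, put $Q=1-\beta^q\zeta^q$ and

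$$x=Q\,\frac{1-\zeta^p}{1-\zeta},\qquad r=Q\,(\bar R+\zeta^{p-1}R).$$

Thus $x$ consists of two boxes, of heights $1$ and $-\beta^q=-1+O(1/\ell)$. The signal $r$ decays from magnitude at most $\frac34$ on each side of each box. This is a local atom, and $x$ is balanced. Put all its translates in $\mathcal A$, with weight $T^{-2}$.

With the same weights, put in $\mathcal M$ all translates of the $\mu$-mode generated by $RB^{-1}x$ and of the $1$-mode generated by $Rx$. Since $\|KB^{-1}x\|_1\lesssim T$, (5) shows that these modes equal $(Rx,-KRx)$ and $(KRx,-Rx)$ up to errors $u$ with $\|Ku\|_1\lesssim1/T$. All these signals have $\|K\cdot\|_1\lesssim1$.

The table lists the symbols of $KG_eK^\top$, $KG_rK^\top$ and $KZK^\top$. It omits those errors, the common factor $|Q|^2$, and the terms containing $\zeta^{\pm p}$.

$$\begin{array}{c|ccc}&G_e&G_r&Z\\\hline\text{atoms}&2&2h|R|^2&(1-\bar\zeta)(R-\zeta\bar R)\\\text{modes}&2(1+h)|R|^2&2(1+h)|R|^2&-2h|R|^2\end{array}$$

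Up to $O(2^{-T})$ in $\ell_1$, $R=\frac34\zeta/(1-\zeta/2)$. For this function,

$$2|R|^2=\frac9{2+4h},\qquad R-\zeta\bar R=-2|R|^2(1-\zeta).$$

So the two $Z$ entries agree. The other two columns differ by $\frac{5+h}{2+4h}\ge\frac12$ and $\frac9{2+4h}\ge\frac12$.

In the $Z$ column, every term containing $\zeta^{\pm p}$ has a factor $1-\zeta^{\pm1}$, so its average over $p$ has $\ell_1$ norm $O(1/T)$. Therefore

$$\|Z(\mathcal M)-Z(\mathcal A)\|_*\lesssim1/T .$$

The averages of $\zeta^p$ and $\beta^q\zeta^q$ are $O(1/(T|\omega|))$. So for $|\omega|\ge C_0/T$, with $C_0$ a large constant, $G_e(\mathcal M)-G_e(\mathcal A)$ and $G_r(\mathcal M)-G_r(\mathcal A)$ have symbols at least $1/(4h)$. At lower frequencies they are at least $-C\Gamma_e$, by (b), and $-C$, respectively.

**Step 2: slow modes.** For $n=1,2,4,\dots,T$ let $\phi_n=n^{-1}\big((1-\zeta^n)/(1-\zeta)\big)^3$. Then

$$\|K^j\phi_n\|_1\lesssim n^{2-j}\ \ (j\le3),\qquad\|K^j\phi_n\|_\infty\lesssim n^{1-j}\ \ (j\le2),\qquad|\phi_n(\zeta)|\gtrsim n^2\ \ (|\omega|\le\pi/n).$$

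Add all translates of the $\mu$-mode generated by $\phi_n$, with weight $n/\ell^2$. By (5), this mode has $\|Ke\|_1\lesssim1$ and $\|Kr\|_1\lesssim1/n$. Together these modes add $O(1/\ell)$ to $\|Z\|_*$ and at least $cT_\omega\Gamma_e/\ell^2$ to $G_e$.

For one dyadic $n\asymp T$ with $n\le T/C_0$, also add all translates of the $1$-mode generated by $\phi_n/n$, with weight $1$. They add $O(1/T)$ to $\|Z\|_*$, and at least $cT^2$ to $G_r$ on $|\omega|\le C_0/T$. Now

$$G_e(\mathcal M)-G_e(\mathcal A)\succeq c\Sigma,\qquad G_r(\mathcal M)-G_r(\mathcal A)\succeq c\Gamma_r,\qquad\|Z(\mathcal M)-Z(\mathcal A)\|_*\lesssim1/\ell.\tag{7}$$

Further modes only increase the two slacks. The atoms added below will use an $O(1/\ell)$ fraction of each.

**Step 3: moving the loss into short windows.** By (5) and (6), the modes of Step 1 and the last $1$-mode have loss $O(1)$. The $\mu$-mode of $\phi_n$ has loss $O(1/n)$. So the diagonal of $Z(\mathcal M)$ is a constant $-d_0$, with $0\le d_0\lesssim1$.

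Let $(e,r)$ be the $\mu$-mode of $\phi_T$, and let $z(j)=e(j)r(j)$. This is supported in $[0,3T)$, and $|z|\lesssim1/T$. Put $z_0=-\sum_jz(j)\in[0,C/T]$ and $z_1=\sum_jjz(j)$. Apply the identity

$$\sum_jj\,u(j)\,Ku(j)=\tfrac12\sum_jj\,(Ku(j))^2-\tfrac12\|u\|^2$$

to $u=e$ and $u=\phi_T$, and compare with (6). This gives $z_1\ge\frac{1-\mu}2\|e\|^2-3Tz_0\gtrsim T$.

Set $a_0=d_0/(z_1-Pz_0)\lesssim1/T$. For $0\le b<P$, add the translates of this mode by $b$ and $b+P$, with weight $a_0(P-b)$. The diagonal of $Z(\mathcal M)$ is now $P$-periodic. For $0\le t<P$ it equals

$$a_0z_0t+D(t),\qquad D(t)=-a_0P\sum_{j>t}z(j).$$

Cancel the first term by adding the $1$-modes generated by unit impulses at $t$ and $t+P$, with weight $a_0z_0t$. By (a), this whole step changes $\|Z\|_*$ by $O(\ell^2/T)$.

The remaining diagonal $D$ is supported in $[0,3T]+P\mathbb Z$. It satisfies $|D|\lesssim\ell^2$ and $|KD|\lesssim\ell^2/T$ at all times.

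**Step 4: the support of $x^*$.** Let $\psi$ equal $1$ on $[0,3T]$ and fall linearly to $0$ at $-T$ and $4T$. Put $X=T/\ell^2$. Add, with weight $1$, the atom

$$x^*=X,\qquad e=-X(I-\beta^{5T}S^{5T})\psi,\qquad r=-D\,\mathbf 1_{[0,3T]}/X,$$

and its translate by $P$. The first is off exactly on $[0,3T]$, where $|r|\lesssim\ell^4/T$. Elsewhere $x\ge\ell^{-2}$. These two *target atoms* contribute exactly $D$ to the diagonal of $Z(\mathcal A)$, and $O(\ell^2/T)$ in $\|\cdot\|_*$.

Since $|\psi(\zeta)|\lesssim T_\omega^2/T$, we have $|e(\zeta)|\lesssim X|B|T_\omega^3/T$. As $\operatorname{avg}_\omega T_\omega\lesssim\ell$, fact (c) gives $ee^\top\preceq C\Sigma/\ell$. Also $\|r\|^2\lesssim\ell^8/T$, so $rr^\top\preceq C\Gamma_r/\ell$.

Every pair used so far lives in a window shorter than $11T$ and has balanced $e$. Hence $Y=Z(\mathcal M)-Z(\mathcal A)$ satisfies Lemma 5 with a rational $\epsilon\asymp1/\ell$. Add the atoms that the lemma provides. Now $Z(\mathcal M)=Z(\mathcal A)$.

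**Step 5: a common threshold.** Put $U=T\ell$ and

$$\nu(t)=\frac{T^2}{\ell^{10}}\Big(1+\frac1U\Big)^{\operatorname{dist}(t,P\mathbb Z)},\qquad\tau_t=\nu(t)^{-1/2}.$$

Let $P$ be the least even integer with $\max\nu\ge T^3/\ell^{21}$. Then $P\asymp T\ell^2$ and $\max\tau=\tau_0=\ell^5/T$. Over $O(T)$ steps, $\tau$ changes by a factor $1+O(1/\ell)$.

Choose an integer $M\ge N$ such that $Ma\nu(b)$ is an integer for every local atom, where $a$ is its weight and $b$ its anchor. Replace that atom by $Ma\nu(b)$ unit-weight copies scaled by $\tau_b/\sqrt M$. Replace each target atom by $M$ copies scaled by $1/\sqrt M$. The three matrices are unchanged, and $\vartheta_t=0.85\,\tau_t/\sqrt M$ is a threshold as in Lemma 4.

**Step 6: a constant support size.** Let $MJ(t)$ be the number of atoms that are on at time $t$. The target atoms contribute $1$ or $2$ to $J$. The local atoms contribute $\nu*o$, where $o\ge0$ is supported within $O(T)$ of $0$ and $\sum o\asymp T$. So $J$ is $P$-periodic, and

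$$|KJ(t)|\lesssim\nu(t)/\ell,\qquad k_1:=M\max J\asymp MT^4/\ell^{21}.$$

For each $j=1,\dots,k_1$, the set $\{t:MJ(t)<j\}$ splits into pairs of maximal intervals $I$ and $I+P$. For each pair add the atom

$$x=\tau\cdot(\mathbf 1_I-\mathbf 1_{I+P})/\sqrt M,\qquad r=0 .$$

Exactly $k_1$ atoms are now on at every time. The threshold is respected, and $Z$ and $G_r$ are unchanged. Of the new atoms, $M|KJ(t)|$ switch at time $t$, so their total number is $O(M\sum_t\nu(t)/\ell)=O(k_1)$.

It remains to bound their contribution to $G_e$. Write $Kx=u_1+u_2$, where $u_1$ consists of the four jumps and

$$u_2=(K\tau)\cdot(\mathbf 1_I-\mathbf 1_{I+P})/\sqrt M .$$

Both change sign under a shift by $P$, so they contain only frequencies $|\omega|\ge\pi/P$. On these frequencies $K$ is invertible and $1/h\lesssim\Sigma$. At the cost of a factor $2$ we may treat $K^{-1}u_1$ and $K^{-1}u_2$ separately.

For the jumps, $\sum u_1u_1^\top\preceq C\max_t(|KJ(t)|\tau_t^2)\,I\preceq CI/\ell$. So they contribute at most $C\Sigma/\ell$.

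For $u_2$, the signal $K\tau$ has $O(1)$ monotone pieces and size $O(\tau_0/U)$. Hence $\|Ku_2\|_1\lesssim\tau_0/(U\sqrt M)$. The factor in (c) for $K^{-1}u_2$ is therefore at most

$$\frac{C\tau_0^2\ell^2}{U^2M}\cdot\frac1N\sum_{|\omega|\ge\pi/P}\frac1{\omega^6T_\omega^5}\ \lesssim\ \frac{\tau_0^2}{T^2M}\Big(\ell+\frac{P^5}{T^5}\Big)\ \lesssim\ \frac{\ell^{20}}{MT^4}.$$

Summed over $O(k_1)$ atoms, this is $O(1/\ell)$.

All atoms added after (7) thus contribute at most $C\Sigma/\ell$ to $G_e$ and $C\Gamma_r/\ell$ to $G_r$. For large $\kappa$, Lemma 4 applies and gives a nonconstant periodic orbit with

$$\frac k{k^*}=\frac{k_1+N}{2M+N}\gtrsim\frac{T^4}{\ell^{21}}.\qquad∎$$
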